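# A Time–Memory Tradeoff for Nested Decomposition in Feedback Min–Max Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract—** A decomposition algorithm that never stores the scenario tree is given for multistage min–max linear programs. Rational data, bounded decisions, relatively complete recourse and a complete tree with $M$ nodes are assumed. For each fixed $\delta>0$, an $\varepsilon$-optimal first decision is computed in memory polynomial in the horizon, the branching factor, the size of one node and $\log(1/\varepsilon)$. The running time is $M^{1+\delta}$ times such a polynomial. An exact optimum is obtained with memory exponential in the horizon, at a rate independent of the branching factor. For convex costs on binary trees that are accessed only through cuts, a lower bound shows that, at high accuracy, the tradeoff is asymptotically optimal and $\delta$ cannot be zero.

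**Index Terms—** Computational complexity, decomposition methods, memory constraints, robust predictive control.

## I. INTRODUCTION

Feedback min–max model predictive control (MPC) optimizes the worst-case cost over policies that react to past disturbances [1]. With polytopic uncertainty and polyhedral costs, the controller can be computed explicitly [2] or by a linear program (LP) on a scenario tree [3]. For $q$ uncertainty vertices and horizon $N$, the tree has $M\ge q^N$ nodes. Muñoz de la Peña, Alamo, Bemporad and Camacho [4] applied nested Benders decomposition [5] to this problem and proved that it reaches an optimum in finite time [4, Th. 2]. Their theorem gives no explicit bound on that time, and their algorithm keeps cuts throughout the tree.

Later work supplies quantitative bounds. Let $d$ be the dimension of a decision and $L$ the number of bits of accuracy.

- Dual dynamic programming shares cuts among the nodes of a stage [6]. Its general bounds grow like $\varepsilon^{-d}$ or faster [7]–[9], so they are exponential in $L$. The dimension-free bound of [10] for deterministic problems is also exponential in $L$.
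- The interior point method of [11] takes time nearly linear in $M$. The method of [12] makes a nearly linear number of subgradient calls. Both store all the variables of the tree.
- Cutting-plane methods can be nested depth first, as is done for blocks of variables in [13]. This needs little memory, but every stage multiplies the work by about $dL$, for a total of $M(dL)^{\Theta(N)}$.

In this note, almost linear time and polynomial memory are obtained together. To the best of our knowledge, no earlier method has both guarantees. The tree is divided into blocks of $k$ stages, and the factor $dL$ is paid once per block. This requires solving a block with a nearly linear number of inexact cuts. Such a bound is due to [12] for exact subgradients, and a short deterministic proof for inexact cuts is given here.

A matching lower bound is then proved for costs accessed through cuts. Memory lower bounds for convex optimization such as [14] concern memory superlinear in the number of variables. Here the memory may be exponentially smaller than that number.

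## II. PROBLEM FORMULATION

The plant and its constraints are

$$x^+=A(w)x+B(w)u+D(w),\qquad G_xx+G_uu\le g, \tag{1}$$

where the matrices are affine in $w$, and $w$ ranges over a polytope with $q\ge2$ vertices. The controller minimizes, over causal policies, the worst-case value of

$$\sum_{t=0}^{N-1}\big(\|Qx(t)\|_\infty+\|Ru(t)\|_\infty\big)+\|Px(N)\|_\infty . \tag{2}$$

Only sequences of vertices need to be considered [1], [3]. They form a complete $q$-ary tree of depth $N\ge1$ with $M$ nodes. The root is node $0$. Node $i$ has parent $p(i)$, children $I(i)$ and depth $|i|$.

As in [4], the constraints of each stage keep the next state in its robustly feasible set. These constraints are counted in the size of a node. The data of a node depend only on its depth and its last vertex, so they can be generated when needed. Only the decision at the root is applied to the plant, and it is the only decision that has to be returned.

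## III. MULTISTAGE MIN–MAX LINEAR PROGRAMMING

The control problem is an instance of the standard form [4]

$$V_i^*(z_{p(i)})=\min_{z_i\ge0}\Big\{c_i^Tz_i+\max_{j\in I(i)}V_j^*(z_i):\ W_iz_i=h_i-T_iz_{p(i)}\Big\}, \tag{3}$$

where $T_0=0$ and an empty maximum is zero. The following assumptions are made.

- **A1.** The data are integers of at most $\beta$ bits, and each matrix has at most $n\ge2$ rows and columns. The data are read-only and are not counted as working memory.
- **A2.** The root constraints are feasible. Decisions that satisfy the constraints along a path from the root leave the constraints of every next node feasible.
- **A3.** All such decisions have entries in $[0,1]$.

A2 is relatively complete recourse. With compact state and input constraints, A3 is obtained by bounding the auxiliary variables and rescaling.

The algorithm is stated for a more general problem. Let $X=[0,1]^d$, and let each $f_i:X\times X\to[0,1]$ be convex and 1-Lipschitz. Lipschitz constants always refer to the infinity norm. Define

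$$V_i(x)=\min_{y\in X}\Big\{f_i(x,y)+\max_{j\in I(i)}V_j(y)\Big\}. \tag{4}$$

Each $V_i$ is convex and 1-Lipschitz, with values in $[0,N+1]$. An *$\varepsilon$-optimal first decision* is a point $y$ that attains $V_0(0)$ in (4) within $\varepsilon$.

An *$\eta$-cut* of a function $g$ at $y$ is an affine function $a\le g$ with $a(y)\ge g(y)-\eta$ and with slope of 1-norm at most one. A *query* returns an $\eta$-cut of one $f_i$ at one point. Coefficients are taken to have $O(\log(2dN/\eta))$ bits. This is achieved, at a loss of any fixed fraction of $\eta$, by rounding the slope toward zero and lowering the constant term.

The *retained memory* of an algorithm is the number of bits that it keeps from one query to the next. Its *total memory* also includes scratch space.

**Lemma 1:** Under A1–A3, problem (3) reduces to an instance of (4) with $d=n$ whose queries take polynomial time. There is a number $R_0$, with $\log R_0=O(Nn(\beta+\log n))$, such that an $(\varepsilon/R_0)$-optimal first decision of (4) yields a feasible $\varepsilon$-optimal $z_0$ for (3) by one LP of dimension $O(n)$.

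*Proof:* By Hoffman's bound [15, Th. 10.5], there is $\kappa=2^{O(n(\beta+\log n))}$ with the following property. If $\{z'\ge0:W_iz'=b\}$ is nonempty, then every $z\ge0$ is within $\kappa\|W_iz-b\|_\infty$ of it. Take $\kappa$ also larger than $\|c_i\|_1+1$ and $\|T_i\|_\infty$.

Given arbitrary $z_i\in[0,1]^n$, put $r_i=\|W_iz_i+T_iz_{p(i)}-h_i\|_\infty$. Going down the tree, replace each $z_i$ by a nearest point that is feasible for the repaired decision of its parent. This is possible by A2. The displacements satisfy $e_i\le\kappa r_i+\kappa^2e_{p(i)}$, with $e_{p(0)}=0$. Hence the cost of a path grows by at most $\Lambda\sum r_i$, where the sum is over the path and $\Lambda=(N+1)\kappa^{2N+2}$.

By A3, feasible policies lie in the cubes, and they have $r_i=0$. Thus the stage costs $c_i^Tz_i+\Lambda r_i$, with no equality constraints, give the optimal value of (3), and the repair does not increase the cost. Add $\kappa$ to each stage cost and divide by a suitable $R_0$. ∎

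## IV. NESTED DECOMPOSITION ALGORITHM

Fix $1\le k\le N+1$. The *block* of node $i$ consists of $i$ and its descendants at distance at most $k$. Let $b$ be its number of nodes.

A node $j$ at distance less than $k$ has a variable $y_j\in X$ and the function $g_j=f_j(y_{p(j)},y_j)$, where $y_{p(i)}=x$ is given. A node at distance $k$ has the function $g_j=V_j(y_{p(j)})$. Write $y$ for all the variables of the block and $y_{[j]}$ for those on which $g_j$ depends. Then

$$V_i(x)=\min_y\ \max_{\pi}\ \sum_{j\in\pi}g_j(y_{[j]}), \tag{5}$$

where $\pi$ ranges over the paths from $i$ to the end nodes of the block.

A collection of $\eta$-cuts defines two models of each $g_j$.

- The lower model $\underline g_j$ is the maximum of zero and the cuts.
- The upper model $\overline g_j$ is the largest convex 1-Lipschitz function on the whole space that is at most $N+1$ on the cube, and at most $a(\hat y)+\eta$ at each point $\hat y$ where a cut $a$ was obtained.

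On the cube, $0\le\underline g_j\le g_j\le\overline g_j\le N+1$. The epigraph of $\overline g_j$ is the convex hull of the points that express its bounds, plus the epigraph of the norm. Substituting either model in (5) therefore gives an LP of polynomial size. Denote the two values by $\underline v\le V_i(x)\le\overline v$.

Trial points are chosen in a joint primal–dual space with coordinates $\xi=(y,\mu,s,\alpha,\omega)$. The search starts from the polytope $\Omega$ defined by

$$y_j\in X,\quad \mu_\pi\ge0,\quad \sum_\pi\mu_\pi\le1,\quad \|s_j\|_\infty\le1,\quad \alpha_j\in[0,N+1],\quad \omega_j\in[-N-2,1].$$

Here $s_j$ has the dimension of $y_{[j]}$, so $\Omega$ has dimension $D=O(bd)$. Put $m_j(\mu)=\sum_{\pi\ni j}\mu_\pi$. For a point $\hat\xi\in\Omega$, a node $j$ and an $\eta$-cut $a$ of $g_j$ at $\hat y_{[j]}$, define the affine functions

$$G_0(\xi)=\sum_l\big[m_l(\hat\mu)\alpha_l+\omega_l-s_l^T\hat y_{[l]}\big]+7b\eta, \tag{6a}$$

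$$G_1(\xi)=a(y_{[j]})-\alpha_j, \tag{6b}$$

$$G_2(\xi)=s_j^T\hat y_{[j]}-m_j(\mu)\big(a(\hat y_{[j]})+\eta\big)-\omega_j. \tag{6c}$$

For $\eta\le1$, their slopes have 1-norm at most $\Gamma=4b(d+N+2)$.

The search uses the method of inscribed ellipsoids. Let $\mathrm{vol}^*(\mathcal P)$ be the largest volume of an ellipsoid contained in a convex body $\mathcal P$.

**Theorem 1 [cf. [16]]:** Let $\xi$ be the center of an ellipsoid in $\mathcal P$ of volume at least $0.99\,\mathrm{vol}^*(\mathcal P)$. If $\mathcal P'$ is the part of $\mathcal P$ on one side of a hyperplane through $\xi$, then $\mathrm{vol}^*(\mathcal P')\le0.87\,\mathrm{vol}^*(\mathcal P)$.

For a full-dimensional rational polytope, such a center is computed deterministically in polynomial time by convex programming [17], [18].

The following recursive procedure computes a $\zeta$-cut of $V_i$ at $x$.

**Algorithm 1:** CUT$(i,x,\zeta)$

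1. INITIALIZATION. Let $\eta$ be the largest power of two not exceeding $\zeta/(8b)$. Set $\sigma=\eta/(\Gamma(N+3))$ and $\mathcal P=\Omega$.
2. REPEAT $\lceil8D\ln(1/\sigma)\rceil$ times, or until $\mathcal P$ has empty interior:
   - Compute a center $\xi$ of $\mathcal P$ as in Theorem 1. Round it toward zero to a dyadic point $\hat\xi\in\Omega$, to precision $\eta/\Gamma$.
   - IF $G_0(\hat\xi)\ge2\eta$, set $G=G_0$.
   - ELSE let $j$ have the smallest bracket in (6a) at $\hat\xi$. Obtain and store an $\eta$-cut of $g_j$ at $\hat y_{[j]}$, by CUT$(j,\hat y_{p(j)},\eta)$ if $j$ is at distance $k$ and by a query otherwise. Let $G$ be whichever of $G_1,G_2$ is larger at $\hat\xi$.
   - Replace $\mathcal P$ by $\mathcal P\cap\{G\le\eta\}$.
3. Solve the two model LPs. From a dual solution of the lower one, form an affine function of the parent decision that supports its value at $x$. Round it, losing at most $\eta$.
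4. RETURN this cut and erase the stored cuts. At the root, also return $\underline v$, $\overline v$ and the component $y_0$ of a minimizer of the upper model.

**Theorem 2:** Let $0<\varepsilon<1$ and $L=\log_2(Md/\varepsilon)$. For problem (4), CUT$(0,0,\varepsilon)$ returns an $\varepsilon$-optimal first decision, together with lower and upper bounds on $V_0(0)$ that differ by at most $\varepsilon$. For an absolute constant $C$, the number of queries is at most

$$M\,(CdL)^{\lfloor N/k\rfloor+1}. \tag{7}$$

The retained memory is $O(Nq^kd^2L^2)$ bits and the total memory is $(q^kdL)^{O(1)}$ bits. The number of bit operations is at most (7) times $(q^kdL)^{O(1)}$.

*Proof:* Consider one call. By induction on the height of $i$, assume that the recursive calls return valid $\eta$-cuts.

*Each step removes the center.* If $G_0(\hat\xi)<2\eta$, the $b$ brackets in (6a) sum to less than $-5b\eta$. The selected bracket is then less than $-5\eta$, and

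$$m_j(\hat\mu)G_1(\hat\xi)+G_2(\hat\xi)=-\big[m_j(\hat\mu)\hat\alpha_j+\hat\omega_j-\hat s_j^T\hat y_{[j]}\big]-m_j(\hat\mu)\eta>4\eta .$$

Since $0\le m_j(\hat\mu)\le1$, one of $G_1(\hat\xi),G_2(\hat\xi)$ exceeds $2\eta$. So in all cases $G(\hat\xi)\ge2\eta$, and hence $G(\xi)\ge\eta$. Theorem 1 applies at every step. As $0.87^8<1/e$, at the end of the loop

$$\mathrm{vol}^*(\mathcal P)<\sigma^D\,\mathrm{vol}^*(\Omega). \tag{8}$$

*The two models agree.* We claim that

$$\overline v-\underline v\le7b\eta. \tag{9}$$

Suppose not. Let $\underline y$ minimize the lower model. Let $(\overline y,\overline\mu)$ be a saddle point of $\sum_jm_j(\mu)\overline g_j(y_{[j]})$, whose value is $\overline v$. By optimality of $\overline y$, there are subgradients $u_j$ of $\overline g_j$ at $\overline y_{[j]}$, with $\|u_j\|_1\le1$, such that

$$\sum_jm_j(\overline\mu)\,u_j^T(y_{[j]}-\overline y_{[j]})\ge0\quad\text{for all }y\text{ in the cube}. \tag{10}$$

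Define $\xi^*\in\Omega$ by $y=\underline y$, $\mu=\overline\mu$ and

$$\alpha_j=\underline g_j(\underline y_{[j]}),\qquad s_j=m_j(\overline\mu)u_j,\qquad \omega_j=m_j(\overline\mu)\big(u_j^T\overline y_{[j]}-\overline g_j(\overline y_{[j]})\big).$$

Every function $G$ used in the loop is nonpositive at $\xi^*$. For $G_1$ this follows from the definition of the lower model. For $G_2$, the subgradient inequality gives

$$G_2(\xi^*)\le m_j(\overline\mu)\big(\overline g_j(\hat y_{[j]})-a(\hat y_{[j]})-\eta\big)\le0.$$

For $G_0$, we have $\sum_jm_j(\hat\mu)\alpha_j\le\underline v$, and (10) gives $\sum_j(\omega_j-s_j^T\hat y_{[j]})\le-\overline v$. Thus $G_0(\xi^*)\le\underline v-\overline v+7b\eta<0$.

The diameter of $\Omega$ is $N+3$, so each $G$ is at most $\eta$ on $\xi^*+\sigma(\Omega-\xi^*)$. This set is therefore contained in $\mathcal P$, which contradicts (8) and proves (9).

*The output is valid.* The stored cuts of $f_i$ are affine in both arguments and valid on $X\times X$. The lower model value is therefore a convex 1-Lipschitz function of the parent decision, and it is at most $V_i$ on $X$. By (9), the returned function is an $8b\eta$-cut, hence a $\zeta$-cut. At the root, the returned decision has cost at most $\overline v\le V_0(0)+\varepsilon$.

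*Queries.* There are $\lfloor N/k\rfloor+1$ layers of recursion. A node of height $h$ has $b\le2q^{\min(k,h)}$, so each layer divides the tolerance by at most $32q^k$. It follows that $\log(1/\eta)$ and $\log(1/\sigma)$ are $O(L)$ in every call. Each call thus has at most $CdL\,q^{\min(k,h)}$ steps, and each step makes at most one query or recursive call. Multiplying over the layers and using $q^N\le M$ gives (7).

*Memory and time.* Only one call per layer is active. It stores its argument and $O(q^kdL)$ cuts of $O(dL)$ bits each. The rest of its state can be recomputed by replaying the loop with the stored cuts, with no new queries or recursive calls. This proves the bound on retained memory.

Because of the rounding, all coefficients in (6) have $O(L)$ bits. Each center, model LP and replay therefore takes $(q^kdL)^{O(1)}$ time and space. Since $N\le L$, the remaining bounds follow. ∎

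**Corollary 1:** Assume A1–A3 and fix $0<\delta\le1$.

a) A feasible $\varepsilon$-optimal $z_0$ for (3) can be computed with

$$\text{time }\ M^{1+\delta}q^{O(1)}(nL)^{O(1/\delta)}\qquad\text{and total memory }\ q^{O(1)}(nL)^{O(1/\delta)}, \tag{11}$$

where $L=O\big(\log(1/\varepsilon)+N\log q+Nn(\beta+\log n)\big)$.

b) An exactly optimal $z_0$ can be computed within the bounds (11) with $L=n^{O(N)}\beta+O(N\log q)$.

*Proof:* a) Apply Lemma 1. Let $k$ be the least integer with $q^k\ge(CnL)^{1/\delta}$, or $N+1$ if that is smaller. Then $(CnL)^{\lfloor N/k\rfloor}\le M^\delta$ and $q^k\le q(CnL)^{1/\delta}$.

b) The epigraph of $V_i^*$ is a projection of a polyhedron of dimension $O(n)$, defined by the data of node $i$ and the epigraphs of its children. By [15, Th. 10.2], such a projection multiplies the encoding length of each inequality by at most $n^{O(1)}$, whatever the number of inequalities. Hence the vertices $(\theta,z_0)$ of the epigraph of the root objective have encoding length at most $\nu=n^{O(N)}\beta$.

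Put $\tau=2^{-2\nu-2}$ and add $\sum_l\tau^lz_{0,l}$ to the root cost. The constant $\kappa$ in Lemma 1 remains valid. Corresponding coordinates of two vertices are equal or differ by at least $4\tau$. The lexicographically smallest vertex, which is optimal for (3), therefore beats every other vertex by at least $\tau^{n+1}$ in the perturbed cost.

Apply a) with $\varepsilon=\tau^{n+2}$. By A3, the result is within $\tau$ of the decision at that vertex. Its coordinates, whose denominators are at most $2^\nu$, are recovered by continued fractions. ∎

The memory in a) is polynomial in the horizon. In b) it is exponential, but the base does not depend on $q$. Unlike [4, Th. 2], part b) requires rational data.

## V. WORST-CASE EXAMPLE

This section shows that the factor multiplying $M$ in (7) is unavoidable for methods that access (4) through queries. An algorithm may use unlimited computation between queries and a read-only random string. It must succeed whichever valid cuts are returned.

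The example hides a pebble game [19] in the digits of the optimal solution. The passage from bits of memory to pebbles follows the random oracle arguments of [20], [21].

**Theorem 3:** There are absolute constants $c,C'>0$ with the following property. Let $q=2$, $d=4$ and $L=\log_2(Md/\varepsilon)$. Let $S$ be an integer with $C'N^2\le L\le S\le2^{N-2}$, and put $k=\lceil\log_2S\rceil+1$. Suppose that an algorithm retains at most $S$ bits and, on every instance of (4), returns an $\varepsilon$-optimal first decision with probability at least $2/3$. Then its worst-case number of queries $T$ satisfies

$$T\ \ge\ \frac M4\Big(\frac{cL}{N^2}\Big)^{\lfloor(N-1)/k\rfloor}. \tag{12}$$

*Proof:* For $c\le1$ the right side of (12) is less than $M^2$, because $L\le2^k$. So assume $T<M^2$. Set

$$K=32M^6,\qquad \rho=\frac1{C_0K},\qquad J=\lfloor c_1L/N\rfloor,$$

where $C_0$ is a large constant and $c_1$ a small one. If $C'$ is large enough, then $8N\le J\le M$.

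*Step 1: Cells and labels.* For $1\le j\le J$, let $\mathcal C_j\subset\mathbb R^6$ consist of the points whose coordinates have the form $\sum_{l=1}^{j-1}\lambda_l\rho^l$, with digits $\lambda_l\in\{0,\dots,K-1\}$. The *cell* of $o\in\mathcal C_j$ is the cube with center $o$ and radius $\rho^{j-1}/4$. Its *core* is the concentric cube of half that radius.

Distinct points of $\mathcal C_j$ are at least $3\rho^{j-1}/4$ apart, so the cells of one level are disjoint. Each cell of level $j+1$ lies in the interior of the core obtained by dropping the last digits.

The decision at node $v$ is $(y_v,a_v)\in[0,1]^3\times[0,1]$. The first coordinate of $y_v$ is *owned* by $v$, if $v\ne0$. The other two are owned by its two children, if they exist.

Let $H(v,j,o)$, for $v\ne0$ and $o\in\mathcal C_j$, be a table of independent uniform digits. Define *labels*, by induction on $j$, as

$$\lambda(v,j)=H(v,j,o(v,j)).$$

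Here $o(v,j)\in\mathcal C_j$ is a point in the space of $(y_{p(v)},y_v)$. A coordinate owned by $u$ has the value $\sum_{l<j}\lambda(u,l)\rho^l$, and unowned coordinates are zero.

*Step 2: The costs.* Fix a smooth function $\chi$ equal to one on $[-1/8,1/8]^6$ and supported in $(-1/4,1/4)^6$. Let $e_v\in\mathbb R^6$ have entry $4$ at the coordinate of $y_{p(v)}$ owned by $v$. Its entry at the first coordinate of $y_v$ is $2$, or $1$ if $v$ is a leaf. Its other entries are zero.

Put $\varphi_0=\frac12\|y_0\|_2^2$. For $v\ne0$ and $w=(y_{p(v)},y_v)$, put

$$\varphi_v(w)=\tfrac12\|w\|_2^2-\sum_{j=1}^J\sum_{o\in\mathcal C_j}H(v,j,o)\,\rho^j\,\chi\Big(\frac{w-o}{\rho^{j-1}}\Big)\,e_v^T(w-o). \tag{13}$$

Each term of the sum has Hessian of norm $O(K\rho)=O(1/C_0)$, and it is affine on its core. By the nesting of the cells, at most one term has nonzero Hessian at any point. So $\varphi_v$ is convex for large $C_0$. Its values and gradients on the cube are bounded by an absolute constant $C_1$.

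Let $F=\sum_v2^{-|v|}\varphi_v$ and $t_v=\sum_{j\le J}\lambda(v,j)\rho^j$. Let $y^*$ have the value $t_v$ at the coordinates owned by $v$, and zero at unowned coordinates. For every $j$, the point $w^*=(y^*_{p(v)},y_v^*)$ lies in the core of $o(v,j)$. Hence $\nabla\varphi_v(w^*)=w^*-t_ve_v$.

The total coefficient of $\frac12\|y_v\|_2^2$ in $F$ is $2\cdot2^{-|v|}$, or $2^{-|v|}$ for a leaf. The entries of $e_v$ then give $\nabla F(y^*)=0$. By the strong convexity of $\varphi_0$,

$$F(y)-F(y^*)\ge\tfrac12\|y_0-y_0^*\|_2^2. \tag{14}$$

To obtain a min–max problem, set $f_0=\gamma\varphi_0$ and

$$f_v=\begin{cases}\gamma\big(\varphi_v+C_1+2C_1Na_{p(v)}\big),&v\text{ a left child},\\ \gamma\big(\varphi_v+C_1+2C_1N(1-a_{p(v)})\big),&v\text{ a right child}.\end{cases}$$

A choice $\gamma=\Theta(1/N)$ meets the normalization of (4). The average cost of a path is $\gamma F(y)$ plus a constant. For given $y$, each $a_v$ can be chosen to equalize the average costs through the two children of $v$, and then all paths have the same cost. So the worst-case cost, minimized over $a$, is $\gamma F(y)$ plus that constant.

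By (14), an $\varepsilon$-optimal first decision satisfies $\|y_0-y_0^*\|_2\le\sqrt{2\varepsilon/\gamma}$. Since $\log(1/\rho)=O(N)$, this is less than $\rho^J/4$ if $c_1$ is small. A correct output therefore determines $\lambda(v_1,J)$, where $v_1$ is the left child of the root.

*Step 3: Few labels are remembered.* Answer each query with a rounded tangent plane. The answer to a query at $v$ depends only on the entries $H(v,j,o)$ whose cells contain the query point. Fix the random string so that the algorithm succeeds with probability at least $2/3$ over $H$.

A query at $v$ *reaches* $(v,j)$ if its point lies in the cell of $o(v,j)$. Such a query *displays* $(u,l)$ for every $l<j$ and every owner $u$ of one of its six coordinates. The label $\lambda(u,l)$ can then be read from the query point alone. A correct output counts as a last step that displays $(v_1,J)$.

Let $U_t$ be the set of pairs that are displayed at some step after $t$ without having been reached strictly between $t$ and that step. We claim that, with probability at least $29/32$,

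$$U_0=\emptyset\qquad\text{and}\qquad|U_t|<S\ \text{ for all }t. \tag{15}$$

Suppose that $U_t$ contains $s$ pairs. Give a predictor the memory state after step $t$, together with the following advice for each pair: its name, the number of further steps until it is first displayed, and the number until it is first reached, if ever. There are at most $MJ(T+1)^2\le K/32$ choices per pair.

The predictor runs the algorithm from this state for at most $T$ queries. It reads each listed label when that label is displayed. When a listed pair is first reached, the query point identifies its table address. From then on, the predictor uses the label already read in place of that entry. All other entries needed are read from $H$.

After the run, the predictor computes all labels in order of increasing $j$, again using the values already read for the listed pairs. This gives their addresses. It has now named $s$ distinct entries of $H$ and their values without reading any of them.

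For a fixed state and fixed advice, such a prediction is correct with probability at most $K^{-s}$. Taking $s=S$ and summing over states and advice gives probability at most $2^S32^{-S}\le1/16$. Taking $s=1$ and the initial state gives at most $1/32$. This proves the claim. Fix a table for which (15) holds and the output is correct.

*Step 4: Subtrees must be recomputed.* Call a node $v\ne0$ *clear at $t$* if no pair in $U_t$ belongs to a node of its subtree. If $u,u'$ are adjacent nodes of that subtree and $j\ge2$, the definitions give the following rule.

> (R) A query after $t$ that reaches $(u,j)$ is strictly preceded by a query after $t$ that reaches $(u',j-1)$.

Let $v$ be clear at $t$ and have height $h$, and put $r=\lfloor h/k\rfloor$. Suppose that a query in $(t,t']$ reaches $(v,j)$, where $j\ge k+2km$ for an integer $m\ge0$. We show by induction on $r$ that the number of queries to the subtree of $v$ in $(t,t']$ is at least

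$$2^{h-r}\binom mr. \tag{16}$$

If $r=0$, then $h<j$, and (R) shows that every node of the subtree is queried.

Let $r\ge1$. For $0\le l\le m$, let $t_l\le t'$ be the first step after $t$ that reaches $(v,k+2kl)$. These steps exist because the cells are nested. Take $l<m$ and a node $u$ at distance $k$ below $v$.

Applying (R) $k$ times down the tree shows that $(u,2k+2kl)$ is reached between $t$ and $t_{l+1}$. Applying (R) $k$ times back up shows that this happens after $t_l$.

There are $2^k\ge2S$ such nodes $u$, so by (15) at least $2^{k-1}$ of them are clear at $t_l$. Their subtrees are disjoint, and so are the intervals $(t_l,t_{l+1}]$. By induction, the number of queries is at least

$$\sum_{l=0}^{m-1}2^{k-1}\,2^{h-k-r+1}\binom l{r-1}=2^{h-r}\binom mr .$$

This proves (16).

Finally, $v_1$ is clear at $0$ and the output displays $(v_1,J)$, so some query reaches this pair. Apply (16) with $h=N-1$ and $m=\lfloor(J-k)/(2k)\rfloor$. Here $m\ge J/(4k)\ge r\ge1$ and $rk\le N$. Therefore

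$$T\ge2^{N-1}\Big(\frac m{2r}\Big)^r\ge\frac M4\Big(\frac J{8N}\Big)^r,$$

which gives (12). ∎

**Corollary 2:** For problem (4) with $q=2$ and $d=4$, suppose that $\log N=o(\log L)$, $\log L=o(\log S)$ and $\log S=o(N)$. Then the least worst-case number of queries attainable with $S$ bits of retained memory is

$$M\cdot L^{(1+o(1))\,N/\log_2S}.$$

*Proof:* Use Theorem 2 with the largest $k$ that its retained memory allows. This is $\log_2(S/(NL^2))-O(1)=(1-o(1))\log_2S$. Theorem 3 gives the matching lower bound. ∎

For polynomial memory, take $L=N^3$ and $S=L^a$ with a fixed integer $a\ge1$. Then (12) gives $T\ge M^{1+1/(3a)-o(1)}$. In the query model, $M^{1+\delta}$ queries thus require memory of polynomial degree $\Omega(1/\delta)$, which is the order attained by Theorem 2.

Theorem 3 concerns node-dependent convex costs given through cuts. It is not a lower bound for algorithms that read the matrices in (3) or exploit the repeated data of (1).

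## VI. CONCLUSION

Under A1–A3, the first decision of a feedback min–max controller can be computed to high accuracy in time almost linear in the size of the scenario tree, with memory polynomial in the horizon. Exact termination holds with explicit bounds on time and memory. For costs accessed through cuts, the price of limited memory has been determined asymptotically in the range of Corollary 2. These are worst-case complexity results: the polynomial factors are large, and no numerical advantage at short horizons is claimed.
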